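# On the Computational Learnability of Model Reprogramming: A Reachability and Predictability Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-sample theory of model reprogramming counts the label patterns that a wrapper can reach through a frozen source. It leaves open ① when the best wrapper can be matched in polynomial time, and ② what decides which patterns a black-box source reaches. We reduce both questions to turning a bias in the reachable patterns into a prediction rule.

Our main theorem is a polynomial-time inverse theorem for the Gowers norms of every order, with circuits as the structured objects. Given queries to a bounded function on $\mathbb Z_q^n$ with $U^k$ norm at least $\varepsilon$, it finds a circuit of expected correlation at least $\varepsilon^{2^k}/2$ in time $(nq/\varepsilon)^{O_k(1)}$. The same algorithm handles polynomial phases under every product distribution.

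For ①, this gives agnostic learning from label queries, with error $\mathrm{opt}+\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$, for all sources of bounded algebraic complexity. Polynomial threshold functions and Reed–Muller codes of every constant degree are included. For ②, every hard-label source has an efficiently extractable surrogate that reproduces its reachable patterns under random modular affine wrappers. A source that cannot be copied is therefore reprogrammable to every small task, at a sharp rate.

## 1 Introduction

*Model reprogramming* (MR) reuses a frozen classifier by learning a transformation of its inputs and a relabeling of its outputs [2, 3]. Ye, Chen and Liu [1] studied sources that expose only hard labels. They showed that the estimation error is controlled by *reachability*, the number of source-label patterns that input transformations produce on a sample, together with the number of relabelings of those patterns.

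**Gap.** Their guarantee assumes that empirical risk can be minimized. They bound reachability from above, whereas small approximation error requires the right patterns to be reached. Existing guarantees of success assume alignment between tasks [1, 5], random weights [4], or spectral conditions on a kernel [6]. Englert and Lazić [4] ask how training affects reprogrammability in general. Two questions remain:

① When can the best wrapper be matched in polynomial time, on an arbitrary noisy target?

② Which property of a black-box source decides what it can be reprogrammed to compute?

An affine wrapper maps $\{0,1\}^k$ to a cube of source inputs, and the bias of the labels on a random cube is a Gowers norm [7]. We show that a non-negligible bias can always be converted into an efficient predictor (Theorem 1).

**Answer to ①.** For a source whose label is determined by the signs of boundedly many bounded-degree polynomials, estimation error $\varepsilon$ is attainable from target-label queries in time polynomial in the dimension and $1/\varepsilon$ (Theorem 3). For an arbitrary source, one unreachable task already gives a polynomial-time learner at every fixed accuracy, under modular affine wrappers (Theorem 4).

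**Answer to ②.** Under these wrappers, the reachable patterns of any source are distributed like those of a small circuit that draws its labels independently (Theorem 5). Either the circuit copies the source, or its remaining uncertainty makes every $k$-bit task reachable (Corollary 2). Theorems 4 and 5 also have versions for ordinary affine wrappers, in time $n^{O(\log\log n)}$ at fixed accuracy.

**Contribution.** To our knowledge, Theorem 1 is the first inverse theorem for all orders whose running time is polynomial in both $n$ and $1/\varepsilon$. Over $\mathbb F_2$, order two is the Goldreich–Levin theorem [8]. The algorithms of [9, 10] for order three and [11] for order four take time superpolynomial in $1/\varepsilon$. They return a polynomial, which ours does not.

For agnostic learning of polynomial threshold functions, regression takes time $n^{\mathrm{poly}(1/\varepsilon)}$ [12]. The query algorithms of [13] treat low-dimensional Gaussian targets in time exponential in $\mathrm{poly}(1/\varepsilon)$. Karchmer [14] uses cube norms to learn circuits of many degree-$d$ threshold gates agnostically in time about $2^{n-n/(d+1)}$. A recent agnostic query algorithm [16] treats DNFs.

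Growing a hypothesis along prefixes goes back to [8] and is used for halfspaces in [15]. Our updates follow boosting-based regularity and multicalibration [17, 18], and the passage from calibration to agnostic learning follows [19]. The new step is a convex potential that loses only an additive amount at each prefix, while every subproblem has lower order.

## 2 Hard-Label Model Reprogramming with Queries

### 2.1 Formulation

A frozen source $f_{\rm S}$ has labels in $[K_{\rm S}]$. Input transformations $\mathcal G$ and relabelings $\mathcal H\subseteq[K_{\rm T}]^{[K_{\rm S}]}$ induce the class
$$\mathcal F_{\rm MR}=\{h\circ f_{\rm S}\circ g: g\in\mathcal G,\ h\in\mathcal H\}.$$
With $R_{\rm T}$ the target $0$–$1$ risk and $R_{\rm T}^*$ the Bayes risk, the estimation and approximation errors are
$$\mathcal E^{\rm est}(\hat f)=R_{\rm T}(\hat f)-\inf_{\mathcal F_{\rm MR}}R_{\rm T},\qquad a_{\rm MR}=\inf_{\mathcal F_{\rm MR}}R_{\rm T}-R_{\rm T}^*.$$
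The learned classifier $\hat f$ may be any circuit.

Throughout, $\Sigma$ is an alphabet of size $q\ge2$ and $\mu$ is a product distribution on $\Sigma^n$. Inner products and $L^p$ norms are taken under $\mu$, and algorithms may sample from $\mu$. A *label query* at $x$ returns an independent draw of $Y$ given $X=x$. All our queries are nonadaptive. Numerical function values are binary fractions, and time bounds omit factors polynomial in their length.

### 2.2 Random wrappers and reachable patterns

Put $N=2^k$. We use two random maps $g:\{0,1\}^k\to\Sigma^n$.

- **Modular wrappers.** Here $\Sigma=\mathbb Z_q$, $\mu$ is uniform, and $g(\omega)=\theta+\sum_j\omega_ja_j$, where $\theta,a_1,\dots,a_k$ are independent and uniform.
- **Copy wrappers.** Draw $x^0,x^1\sim\mu$ and a uniform $\pi:[n]\to[k]$, independently. Set $g(\omega)_i=x_i^{\omega_{\pi(i)}}$. For $\Sigma\subset\mathbb R$ this is an ordinary affine map.

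For $y:\Sigma^n\to\mathbb R$, define
$$\|y\|^N=\mathbb E_g\prod_{\omega\in\{0,1\}^k}y(g(\omega)).$$
Modular wrappers give the Gowers norm $\|y\|_{U^k}$. For copy wrappers we write $\|y\|_{C^k}$, which at $k=2$ is the swap norm of [21].

Both are built from box norms. For $F$ on a product of finite probability spaces $X_1\times\dots\times X_k$, let $\|F\|_\square^N=\mathbb E\prod_\omega F(\xi^\omega)$. Here $\xi^\omega=(\xi_1^{\omega_1},\dots,\xi_k^{\omega_k})$ and all $\xi_j^0,\xi_j^1$ are independent. This is a seminorm, and $|\mathbb E\prod_\omega F_\omega(\xi^\omega)|\le\prod_\omega\|F_\omega\|_\square$ [20, Appendix B].

The norm $\|y\|_{U^k}$ is the box norm of $y(\xi_1+\dots+\xi_k)$. The quantity $\|y\|_{C^k}^N$ is the average over $\pi$ of the $N$-th power of the box norm with blocks $\pi^{-1}(j)$. Both are therefore seminorms, and Hölder's inequality gives
$$\Big|\mathbb E_g\prod_\omega y_\omega(g(\omega))\Big|\le\prod_\omega\|y_\omega\|,\qquad\text{and in particular}\qquad|\mathbb Ey|\le\|y\|.\tag{1}$$

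### 2.3 Predictable seminorms

A function $P:\Sigma^n\to\mathbb R$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each. Put
$$\|y\|_{P^d}=\sup_{\deg P\le d}\big|\mathbb E\,y\,e^{iP}\big|.$$

**Definition 1 (Predictor).** A predictor of exponent $\nu\ge2$ for a seminorm is a randomized algorithm with the following guarantee. Given an accuracy $\eta\in(0,1/2]$ and queries to any $y:\Sigma^n\to[-1,1]$, it outputs a circuit $H:\Sigma^n\to[-1,1]$ with
$$\mathbb E\langle y,H\rangle\ge\|y\|^\nu-\eta.$$
The circuit has no further access to $y$.

## 3 From Reachable Patterns to Prediction

Proofs for this section are in Appendices A and B.

### 3.1 A polynomial-time inverse theorem

**Theorem 1 (Polynomial-time prediction).**

(a) For every $d\ge0$ and every product distribution, $\|\cdot\|_{P^d}$ has a predictor of exponent $2$ running in time $(nq/\eta)^{2^{O(d+1)}}$.

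(b) For every $k\ge1$, $\|\cdot\|_{U^k}$ has a predictor of exponent $2^k$ running in time $(nq/\eta)^{2^{O(k^2)}}$.

Both parts follow from one reduction. For $0\le t\le n$, write an input as $(x,z)$, with prefix $x\in\Sigma^t$ and suffix $z\in\Sigma^{n-t}$. The *slice* of $v$ at $z$ is $v_z=v(\cdot,z)$. Given seminorms $\Lambda$ on functions of prefixes, define
$$\Delta_t(r,v)=\mathbb E_{z,z'}\,\Lambda(r_z\,v_{z'}),$$
where $z,z'$ are independent suffixes.

**Lemma 1 (Prefix sweep).** Suppose that on every prefix space, $\Lambda(r)\ge|\mathbb Er|$ and $\Lambda$ has a predictor of exponent $\nu$. Fix $L\ge1$. There is an algorithm that, given queries to $y:\Sigma^n\to[-1,1]$, outputs a circuit $H:\Sigma^n\to[-1,1]$ with
$$\mathbb E\langle y,H\rangle\ge\Phi_0(y)-\eta$$
for every sequence $\Phi_0\le\dots\le\Phi_n$ of differentiable convex functionals satisfying
$$\Phi_n(v)\le\|v\|_2^2,\qquad|\langle r,\nabla\Phi_t(v)\rangle|\le L\,\Delta_t(r,v)\tag{2}$$
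for all $t$, all $r$ and all $|v|\le1$. The algorithm does not depend on the functionals. It calls the given predictor at an accuracy $\lambda=(\eta/(nL))^{O(\nu)}$. Its running time is polynomial in $n$, $q$, $1/\lambda$ and the time of one call.

The algorithm builds models $v_0=y,v_1,\dots,v_n$. Each slice of $v_t$ is a small circuit in the first $t$ coordinates, so $v_n$ is a small circuit.

Each model is fitted until its residual is nearly orthogonal to two gradients: the gradient at the previous model and the gradient at itself. By (2), fitting needs only the lower-order predictor. Convexity then carries the potential from one model to the next.

### 3.2 Ordinary affine wrappers

**Theorem 2 (Prediction for copy wrappers).** For $n\ge4$ and every product distribution, $\|\cdot\|_{C^k}$ has a predictor of exponent $2^k$ running in time $(nq)^{O_k(\log\log n+\log(1/\eta))}$.

The term $\log(1/\eta)$ in the exponent is necessary.

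**Proposition 1 (Lower bound).** Let $k\ge2$, $1\le j<n$ and $\eta=(ek)^{-2j}/2$. Under some product distribution on $\{0,1\}^n$, every predictor of exponent $2^k$ for $\|\cdot\|_{C^k}$ needs at least $\eta(n/j)^j$ queries at accuracy $\eta$.

### 3.3 Extracting a surrogate

Let $\mathcal S_K$ be the probability simplex on $K$ labels. Let $\mathrm{dec}:\mathcal S_K\to[K]$ be either $\arg\max$ or $\arg\min$, with fixed tie-breaking.

**Proposition 2 (Surrogate).** Suppose $\|\cdot\|$ has a predictor of exponent $\nu$, and let $\gamma\le1/2$. Given queries to $y:\Sigma^n\to\mathcal S_K$, one can compute a circuit $p:\Sigma^n\to\mathcal S_K$ such that, with probability at least $1-\gamma$,
$$\sum_b\|y_b-p_b\|\le\gamma,\qquad\Big|\mathbb E_x\big[(y-p)_{\mathrm{dec}(p(x))}(x)\big]\Big|\le\gamma.\tag{3}$$
This takes $(K/\gamma)^{O(\nu)}$ predictor calls at accuracy $(\gamma/K)^{O(\nu)}$, with polynomial overhead.

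## 4 Estimation Error in Polynomial Time

In this section $\mathcal H$ contains all relabelings. Call $g:\Sigma^n\to\mathbb R^D$ *additive* if $g(x)=\sum_ie_i(x_i)$ for arbitrary maps $e_i:\Sigma\to\mathbb R^D$. This covers all affine maps, the transformations $x+M\theta$ of [1], and the token-to-patch embeddings of [3]. Proofs are in Appendix C.

### 4.1 Sources of bounded algebraic complexity

**Theorem 3 (Agnostic learning).** Let $s,d\ge1$, and suppose $f_{\rm S}:\mathbb R^D\to[K_{\rm S}]$ is determined by the signs of $s$ polynomials of degree at most $d$. Let $\mathcal G$ contain all additive maps. For every target distribution with a product marginal on $\Sigma^n$, an algorithm with label queries achieves $\mathcal E^{\rm est}(\hat f)\le\varepsilon$ with probability at least $1-\varepsilon$, in time
$$\big((nq)^sK_{\rm T}/\varepsilon\big)^{2^{O(d)}}.$$

No margin or norm bound is assumed, and the time does not depend on $D$. The algorithm never calls the source, so it competes with all such sources at once. The affine and ReLU sources of [1] have $d=1$, with $s$ depending on the numbers of labels and neurons.

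**Corollary 1 (Classical classes).** Fix $d$ and $s$. Under every product distribution on $\{0,1\}^n$, the following hold with queries.

(a) Boolean functions of $s$ degree-$d$ polynomial threshold functions are agnostically learnable to error $\mathrm{opt}+\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.

(b) The same holds for polynomials of degree $d$ over $\mathbb F_2$.

(c) Majorities and intersections of $m$ degree-$d$ polynomial threshold functions are learnable from noiseless queries in time $\mathrm{poly}(n,m,1/\varepsilon)$.

### 4.2 Arbitrary sources with one unreachable task

**Theorem 4 (Learning from an unreachable task).** Let $f_{\rm S}$ be any function on $\mathbb Z_q^D$ or on $\mathbb R^D$. Suppose some $\tau:\{0,1\}^k\to\{0,1\}$ is not of the form $h\circ f_{\rm S}\circ g$ for any affine $g$ and binary relabeling $h$. Then an algorithm with label queries achieves $\mathcal E^{\rm est}(\hat f)\le\varepsilon$ with probability at least $1-\varepsilon$ in each of the following settings.

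(a) The source is on $\mathbb Z_q^D$, $\mathcal G$ contains all affine maps $\mathbb Z_q^n\to\mathbb Z_q^D$, and the target marginal is uniform. The time is $C\,(nq)^{2^{O(k^2)}}$.

(b) The source is on $\mathbb R^D$, $\mathcal G$ contains all additive maps, and the target marginal is any product distribution. The time is $(nq)^{C\log\log n}$ for $n\ge4$.

Here $C$ depends only on $k$, $K_{\rm T}$ and $\varepsilon$.

For $q=2$ the proof gives a characterization. Consider a class of Boolean functions closed under affine substitutions. It is agnostically learnable from queries under the uniform distribution, in time $C_\varepsilon\,\mathrm{poly}(n)$, if and only if it is not the class of all functions.

## 5 Approximation Error: Law and Dichotomy

Now let $\Sigma^n$ be the *source* input space. Fix any hard-label source and any relabeling $h$ into $[K_{\rm T}]$, and write $F=h\circ f_{\rm S}$. Let $g$ be a random modular or copy wrapper. Proofs are in Appendix D.

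**Theorem 5 (Law of the reachable patterns).** From hard-label queries one can compute a circuit $p:\Sigma^n\to\mathcal S_{K_{\rm T}}$ for which the following hold with probability at least $1-\varepsilon$.

(a) For every task $\tau:\{0,1\}^k\to[K_{\rm T}]$,
$$\Big|\Pr_g[F\circ g=\tau]-\mathbb E_g\prod_\omega p_{\tau(\omega)}(g(\omega))\Big|\le\varepsilon.$$

(b) Let $\hat\rho=\Pr_{u\sim\mu}[F(u)=\arg\min_bp_b(u)]$. For every task $\tau$,
$$\Pr_g[F\circ g=\tau]\ge\hat\rho^{\,2^k}-\varepsilon.$$

The time is $(nqK_{\rm T}/\varepsilon)^{2^{O(k^2)}}$ for modular wrappers. For copy wrappers and $n\ge4$, it is $(nq)^{O_k(\log\log n+\log(K_{\rm T}/\varepsilon))}$.

**Corollary 2 (Reprogrammable or extractable).** Let $\rho\in(0,1/2]$ and $\varepsilon=\rho^{2^k}/2$. Every source satisfies at least one of the following.

1. Every task on $\{0,1\}^k$ is computed exactly by a random wrapper with probability at least $\varepsilon$. In particular, $a_{\rm MR}=0$ for every target distribution on $\{0,1\}^k\times[K_{\rm T}]$.
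2. With probability at least $1-\varepsilon$, the algorithm of Theorem 5 finds a circuit that rules out one label of $F$ on each input and errs with probability less than $\rho$. For $K_{\rm T}=2$, this is a copy of $F$ with error less than $\rho$.

The rate $\rho^{2^k}$ is sharp. Take $\mu$ uniform and let a random source output $1$ independently with probability $\rho$ on each input. As $n\to\infty$, every circuit of the above size has error at least $\rho-o(1)$. The all-ones task is reached with probability $\rho^{2^k}+o(1)$.

## 6 On Understanding the Practice of Model Reprogramming

**What training does.** Suppose a binary source solves its own task more accurately, by $\rho$, than every circuit of the size in Corollary 2. Then the second alternative is impossible, and the source can be reprogrammed to every $k$-bit task. This needs no assumption on the architecture, the training procedure or the alignment of the two tasks.

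**Two attacks.** For the input distributions considered here, a provider cannot prevent both reprogramming and extraction. Blocking one small binary task under all affine wrappers makes the relabeled model extractable.

**Limitations and outlook.** The exponents are large, so the results concern complexity and are not practical algorithms. Our learners use queries and product marginals. Without queries, Corollary 1(b) would solve noisy parity, and in the distribution-free agnostic model queries do not help [24].

Theorem 1 returns a circuit, so it does not prove the polynomial inverse conjecture, which asks for a polynomial phase. We do not know whether Theorem 4(b) holds in polynomial time, or whether the constant in Theorem 4(a) can be polynomial in $1/\varepsilon$.

**Summary.** A bias in the reachable patterns can be converted into an efficient predictor. Applied to target labels, this controls estimation error without empirical risk minimization. Applied to source labels, it shows that the part of a source that resists prediction is available for reprogramming.

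## A Proof of the Polynomial-Time Inverse Theorem

**Proof roadmap.** We record a descent inequality, define the sweep, and bound its loss and running time. We then verify (2) for phases and for Gowers norms.

### A.1 A descent inequality

Let $\lambda$ be a power of $1/2$ and put $T=\lambda^{-2}$. Write $[s]$ for a nearest point to $s$ in $\lambda^2\mathbb Z\cap[-1,1]$.

**Lemma 2.** Let $|y|\le1$, $w^0=0$ and $w^{j+1}=[w^j+\lambda s^j]$, where the random functions $s^j$ satisfy $|s^j|\le2$. If $J$ is independent of them and uniform on $\{0,\dots,T-1\}$, then $\mathbb E\langle y-w^J,s^J\rangle\le4\lambda$.

*Proof.* Clipping to $[-1,1]$ does not increase the distance to $y$. Rounding adds at most $2\lambda^2$ to its square. Hence
$$\|y-w^{j+1}\|_2^2\le\|y-w^j\|_2^2-2\lambda\langle y-w^j,s^j\rangle+6\lambda^2.$$
Summing over $j<T$ bounds the average inner product by $1/(2\lambda T)+3\lambda\le4\lambda$. ∎

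### A.2 Proof of Lemma 1

**Probes.** Let $|r|\le2$ and $|v|\le1$. The random function $\mathrm{Probe}_t(r,v)$ is defined as follows. Draw one suffix $z'\in\Sigma^{n-t}$ and one random tape for the given predictor, including its samples. For every suffix $z$, let $H_z$ be the predictor's output on $\frac12r_zv_{z'}$, with that tape and accuracy $\lambda$. The probe is
$$u(x,z)=v_{z'}(x)\,H_z(x).$$
We call $v_{z'}$ its *feature*. Clearly $|u|\le1$. Since $\mu$ is a product distribution, Definition 1 and Jensen's inequality give
$$\mathbb E\langle r,u\rangle=2\,\mathbb E\big\langle\tfrac12r_zv_{z'},H_z\big\rangle\ge2\big(\Delta_t(r,v)/2\big)^\nu-2\lambda.\tag{4}$$

**The models.** Set $v_0=y$. At stage $t=1,\dots,n$, start from $w^0=0$. For $j<T$, use fresh randomness to set
$$w^{j+1}=\Big[w^j+\lambda\,\mathrm{Probe}_{t-1}(y-w^j,v_{t-1})+\lambda\,\mathrm{Probe}_t(y-w^j,w^j)\Big].$$
Let $v_t=w^J$ for a fresh uniform $J\in\{0,\dots,T-1\}$. The output is $H=v_n$.

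These equations define functions on all of $\Sigma^n$. The algorithm will construct only polynomially many of their slices.

**Correlation.** Lemma 2 and (4) give
$$\mathbb E\big(\Delta_{t-1}(y-v_t,v_{t-1})/2\big)^\nu+\mathbb E\big(\Delta_t(y-v_t,v_t)/2\big)^\nu\le4\lambda.$$
Put $\delta=2(4\lambda)^{1/\nu}$. By Jensen's inequality,
$$\mathbb E\,\Delta_{t-1}(y-v_t,v_{t-1})\le\delta,\qquad\mathbb E\,\Delta_t(y-v_t,v_t)\le\delta.\tag{5}$$
The second bound also holds at $t=0$, because $v_0=y$.

Let $G=\nabla\Phi_{t-1}(v_{t-1})$. Monotonicity and convexity give
$$\Phi_t(v_t)\ge\Phi_{t-1}(v_t)\ge\Phi_{t-1}(v_{t-1})+\langle y-v_{t-1},G\rangle-\langle y-v_t,G\rangle.$$
By (2) and (5), each inner product has expected absolute value at most $L\delta$. Therefore
$$\mathbb E\,\Phi_n(v_n)\ge\Phi_0(y)-2nL\delta.$$

At $t=n$ the suffix is empty, so $\Delta_n(r,v)=\Lambda(rv)\ge|\langle r,v\rangle|$. Using (2) and (5) once more,
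$$\mathbb E\langle y,v_n\rangle\ge\mathbb E\|v_n\|_2^2-\delta\ge\Phi_0(y)-(2nL+1)\delta.$$
Choose the largest $\lambda$ with $(2nL+1)\delta\le\eta$.

**Running time.** The algorithm stores all random choices and one growing circuit that computes the features created so far. Every feature is evaluated on a prefix of the same input. Its gates can therefore be shared by all later features without duplication.

Consider stage $t$ and a suffix $z\in\Sigma^{n-t}$. Given a circuit for $w^j_z$ and the two features of round $j$, we build $w^{j+1}_z$ with $q+1$ predictor calls. The first probe needs one call for each value of coordinate $t$, and the second needs one call. Each query of these calls is answered by one query to $y$ and an evaluation of circuits already built.

No other slice of the current model is needed. Thus any requested slice can be built by replaying at most $T$ rounds of its own stage, using the stored features. A slice of $v_0$ is a single value of $y$.

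The two features of a new round are slices of $v_{t-1}$ and $w^j$, so each needs one replay. There are $2nT$ features, and one more replay builds $v_n$. The total number of calls is $O(nqT^2)$. Each call adds its output and a small number of arithmetic gates to the circuit. The circuit size and total time are therefore polynomial as claimed.

If the given predictor is nonadaptive, all query locations are determined by the random choices. ∎

### A.3 Proof of Theorem 1

The base cases are $\|y\|_{P^0}=\|y\|_{U^1}=|\mathbb Ey|$. Draw $x'\sim\mu$ and output the constant $H=y(x')$. Then $\mathbb E\langle y,H\rangle=(\mathbb Ey)^2$. The same rule handles the one-point space $\Sigma^0$ at every order.

**Phases.** Let $d\ge1$ and $\Lambda=\|\cdot\|_{P^{d-1}}$. Fix $P$ of degree at most $d$ and put
$$\Phi_t(v)=\mathbb E_x\big|\mathbb E_z\,v(x,z)e^{iP(x,z)}\big|^2.$$
These functionals are convex, and nondecreasing in $t$ by Jensen's inequality. Also $\Phi_n(v)=\|v\|_2^2$. Differentiating,
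$$\langle r,\nabla\Phi_t(v)\rangle=2\,\mathbb E_{z,z'}\mathbb E_x\,r_z(x)v_{z'}(x)\cos\big(P(x,z)-P(x,z')\big).$$

Terms of $P$ that depend only on $x$ cancel in the difference. Every other term involves at most $d-1$ coordinates of $x$. The inner expectation is therefore at most $\Lambda(r_zv_{z'})$ in absolute value, and (2) holds with $L=2$.

Lemma 1 gives $\mathbb E\langle y,H\rangle\ge|\mathbb E\,ye^{iP}|^2-\eta$. The algorithm does not depend on $P$, so we may take the supremum over $P$.

**Gowers norms.** Let $k\ge2$ and $\Lambda=\|\cdot\|_{U^{k-1}}$. Put
$$\Phi_t(v)=\mathbb E\prod_{\omega\in\{0,1\}^k}v\Big(\theta+\sum_j\omega_ja_j\Big),$$
where $\theta,a_1,\dots,a_{k-1}$ are uniform in $\mathbb Z_q^n$ and $a_k$ is uniform in $\{0\}^t\times\mathbb Z_q^{n-t}$. This is the $N$-th power of the box norm of $v(\xi_1+\dots+\xi_k)$, with $\xi_k$ restricted to that subgroup. It is therefore convex, and $\Phi_0(v)=\|v\|_{U^k}^N$.

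Let $V(\theta)=\prod_{\omega\in\{0,1\}^{k-1}}v(\theta+\sum_{j<k}\omega_ja_j)$. Then
$$\Phi_t(v)=\mathbb E_{a_1,\dots,a_{k-1}}\mathbb E_x\big(\mathbb E_zV(x,z)\big)^2.$$
So $\Phi_t$ is nondecreasing in $t$. When $|v|\le1$ we have $|V|\le|v|$, which gives $\Phi_n(v)\le\|v\|_2^2$.

By symmetry of the corners,
$$\langle r,\nabla\Phi_t(v)\rangle=N\,\mathbb E\ r(\theta)\prod_{\omega\ne0}v\Big(\theta+\sum_j\omega_ja_j\Big).$$
Write $\theta=(x,z)$ and $a_k=(0,z'-z)$, where $z,z'$ are independent and uniform. Fix $z$, $z'$ and the suffixes of $a_1,\dots,a_{k-1}$. Multiply together each pair of corners that differ only in $\omega_k$.

What remains is a $(k-1)$-dimensional cube average on $\mathbb Z_q^t$. It has $r_zv_{z'}$ at the origin and functions bounded by $1$ at the other corners. By (1), its absolute value is at most $\Lambda(r_zv_{z'})$. Thus (2) holds with $L=N$, and Lemma 1 applies.

**Exponents.** Each induction step multiplies the exponent of the running time by $O(1)$ for phases and by $2^{O(k)}$ for Gowers norms. This gives the stated bounds. ∎

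## B Proofs for Copy Wrappers and Surrogates

**Proof roadmap.** Theorem 2 uses the same convexity argument, with progress measured by the number of overwritten coordinates. Proposition 1 uses random signs on one layer of the cube. Proposition 2 is a further application of descent.

### B.1 Proof of Theorem 2

Let $\Phi(v)=\|v\|_{C^k}^N$. Given $(\pi,x^1)$, let $x^\omega$ be $x$ with the coordinates $\{i:\omega_{\pi(i)}=1\}$ overwritten from $x^1$. Put
$$\psi(x)=\prod_{\omega\ne0}v(x^\omega),\qquad Dv=\mathbb E_{\pi,x^1}\psi.$$
Then $\nabla\Phi(v)=N\,Dv$ and $\langle v,Dv\rangle=\Phi(v)$.

**Correlation.** A probe for $(r,v)$ now draws $(\pi,x^1)$ and $x'\sim\mu$, and returns $u=\frac12r(x')\psi(x')\,\psi$. It satisfies $|u|\le1$ and
$$\mathbb E\langle r,u\rangle=\tfrac12\mathbb E\langle r,\psi\rangle^2\ge\tfrac12\langle r,Dv\rangle^2.$$

Run $S=\lceil2k\ln n\rceil$ stages as in A.2 with these probes. By Lemma 2, both $\langle y-v_t,Dv_{t-1}\rangle$ and $\langle y-v_t,Dv_t\rangle$ have expected absolute value at most $\delta=\sqrt{8\lambda}$. Convexity gives $\mathbb E\Phi(v_S)\ge\Phi(y)-2NS\delta$.

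Output the function $H=\psi$ formed from $v_S$ with a fresh pair $(\pi,x^1)$. Then
$$\mathbb E\langle y,H\rangle=\mathbb E\langle y,Dv_S\rangle\ge\Phi(y)-(2NS+1)\delta.$$
Choose the largest $\lambda$ with $(2NS+1)\delta+\lambda\le\eta$.

**Running time.** There are $M=2ST+1$ pairs $(\pi,x^1)$, each giving $N-1$ overwriting maps. Consider a sequence of $S$ maps from distinct pairs. Each coordinate escapes all of them with probability at most $(1-1/k)^S\le n^{-2}$, independently of the other coordinates. The probability that at least $b$ coordinates escape is at most $n^{-b}$.

Take $b=\lceil\log_n((MN)^S/\lambda)\rceil$. With probability at least $1-\lambda$, every such sequence leaves fewer than $b$ coordinates untouched. The algorithm checks this and outputs $0$ if it fails, which costs at most $\lambda$ in correlation. Otherwise the union $Q$ of the images of these sequences has at most $(MN)^Sq^b$ points.

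A recursive evaluation follows chains of overwriting maps from strictly earlier pairs. At most $2(MN)^S$ chains have fewer than $S$ maps. Every other chain ends in $Q$, as its last $S$ maps show. With memoization, any evaluation takes time polynomial in $n(MN)^Sq^b$. This computes all the scalar coefficients $\frac12r(x')\psi(x')$ in order.

Once these scalars are stored, a chain from $H$ to $y$ uses at least one map from each stage. Hence $H$ reads $y$ only on $Q$, and we hardwire those values. Finally,
$$(MN)^Sq^b=(nq)^{O_k(\log M)},\qquad\log M=O_k(\log\log n+\log(1/\eta)).\qquad∎$$

### B.2 Proof of Proposition 1

Let each bit equal $1$ with probability $j/n$. Let $y$ take independent random signs on strings of weight $j$, and vanish elsewhere. Weight $j$ has probability at least $e^{-j}$.

Condition on $\pi$ and on both copies outside the first block. The conditional expectation of the cube product is a square, so it is nonnegative. When both copies vanish outside the first block, the product equals $y(x^0)^{N/2}y(x^1)^{N/2}$. Since $N/2$ is even, this is the indicator that both copies have weight $j$.

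Their at most $2j$ nonzero coordinates all lie in the first block with probability at least $k^{-2j}$. Hence $\|y\|_{C^k}^N\ge(ek)^{-2j}=2\eta$ for every choice of signs.

Unqueried signs contribute zero expected correlation, and each string of weight $j$ has mass at most $(j/n)^j$. Expected correlation $\eta$ therefore needs at least $\eta(n/j)^j$ queries. ∎

### B.3 Proof of Proposition 2

Start from any constant $p^0\in\mathcal S_K$. In round $j$, put $r=y-p^j$ and let $\zeta(x)=r_{\mathrm{dec}(p^j(x))}(x)$. Run the predictor on each $r_b$ at accuracy $\lambda$ to obtain $H_b$. Draw $x'\sim\mu$ and set
$$s_b(x)=H_b(x)+\zeta(x')\,\mathbf 1\{\mathrm{dec}(p^j(x))=b\}.$$
Then $\sum_bs_b^2\le4K$. Conditionally on the past,
$$\mathbb E\sum_b\langle r_b,s_b\rangle\ge\sum_b\|r_b\|^\nu-K\lambda+(\mathbb E_x\zeta)^2.$$

Obtain $p^{j+1}$ by projecting $p^j+\lambda s$ onto $\mathcal S_K$ pointwise. Then round within $\mathcal S_K$ to multiples of $\lambda^2$, moving each coordinate by at most $\lambda^2$. Projection does not increase the squared distance to $y$, and rounding adds at most $4\lambda^2$. The initial squared distance is at most $2$.

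Telescoping over $\lambda^{-2}$ rounds as in Lemma 2, a uniformly chosen iterate satisfies
$$\mathbb E\Big[\sum_b\|r_b\|^\nu+(\mathbb E_x\zeta)^2\Big]\le6K\lambda.$$
Choose $6K\lambda\le(\gamma^2/2K)^\nu$. By Jensen's inequality, each quantity in (3) has expectation at most $\gamma^2/2$. Markov's inequality completes the proof. ∎

## C Proofs of the Estimation Bounds

**Proof roadmap.** Lemma 3 gives agnostic learning whenever a predictable seminorm controls correlation with the competitors. We verify this control for algebraic sources and then for sources with an unreachable task.

### C.1 From control to agnostic learning

Write $K=K_{\rm T}$.

**Lemma 3.** Suppose every $f\in\mathcal F_{\rm MR}$, every label $b$ and every $|r|\le1$ satisfy
$$|\langle r,\mathbf 1\{f=b\}\rangle|\le\alpha+W\|r\|.\tag{6}$$
Then Proposition 2 yields $\hat f$ with $\mathcal E^{\rm est}(\hat f)\le K\alpha+(W+3)\gamma$, with probability at least $1-2\gamma$.

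*Proof.* Repeat each distinct label query $\lceil K^2/\gamma^4\rceil$ times, rounded up to a power of two, and store the empirical label distribution $y(x)$. We may regard $y$ as drawn in advance at all points.

Its expected $L^1$ distance from the true conditional distribution is at most $\gamma^2$. With probability at least $1-\gamma$, the accuracy of every classifier $f$ is therefore within $\gamma$ of $\mathbb E\,y_{f(x)}(x)$.

Apply Proposition 2 to $y$ with $\mathrm{dec}=\arg\max$, and set $\hat f=\arg\max_bp_b$. For every $f\in\mathcal F_{\rm MR}$, (3) and (6) give
$$\mathbb E\,y_{\hat f}\ge\mathbb E\max_bp_b-\gamma\ge\mathbb E\,p_f-\gamma\ge\mathbb E\,y_f-K\alpha-(W+1)\gamma.\qquad∎$$

### C.2 Proofs of Theorem 3 and Corollary 1

Say that a function has *weight* at most $W$ if it equals $\sum_\ell\beta_\ell e^{iP_\ell}$ with $\deg P_\ell\le d$ and $\sum_\ell|\beta_\ell|\le W$. Its correlation with $r$ is then at most $W\|r\|_{P^d}$. Weights are subadditive and submultiplicative.

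Let $P$ have degree at most $d$. It is a linear combination of the $R\le(nq+1)^d$ indicators of assignments to at most $d$ coordinates. Consider the following system for the coefficients of another such combination $P'$:
$$P'(x)\ge1\ \text{ if }P(x)>0,\qquad P'(x)\le0\ \text{ otherwise}.$$
It is feasible by scaling $P$, and all its entries are $0$ or $1$. Take a basic solution and clear its denominator using Cramer's rule. This gives integer coefficients of magnitude at most $R!$, so $|P'|<M:=(R+1)!$.

The indicator of $\{1,\dots,M\}$ in $\mathbb Z_{2M}$ has Fourier coefficient $1/2$ at zero. At frequency $1\le|j|\le M$ its coefficient has magnitude at most $1/(2|j|)$. Hence $\mathbf 1\{P>0\}$ has weight at most $B=2+\ln M$. The same holds for $\mathbf 1\{P<0\}$, and $\mathbf 1\{P=0\}$ has weight at most $2B+1$.

A degree-$d$ polynomial composed with an additive map has degree at most $d$. Each $\mathbf 1\{f=b\}$ is thus a sum of indicators of sign cells of $s$ such functions. Its weight is at most
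$$W=(4B+1)^s=(nq)^{O(ds)}.$$
Theorem 1(a) and Lemma 3, with $\alpha=0$ and $\gamma=\varepsilon/(W+3)$, prove Theorem 3 and Corollary 1(a).

For Corollary 1(b), lift the polynomial to an integer polynomial $Q$. Its two label indicators are $(1\pm e^{i\pi Q})/2$, which have weight at most $1$.

For Corollary 1(c), write the target as $c=\mathbf 1\{\sum_jc_j\ge t\}$, where the $c_j$ are threshold functions and $t\in[m]$. Put $\ell=\sum_jc_j-t+1/2$, which has weight at most $m(B+2)$. If $p$ is the surrogate probability of label $1$, then $(c-p)\ell\ge|c-p|/2$ pointwise. By (3), $\|c-p\|_1\le2m(B+2)\gamma$. Thresholding $p$ at $1/2$ has error at most twice this. ∎

### C.3 Proof of Theorem 4

The next lemma combines weak regularity [22] with counting. It is a weak form of the structure theory for bounded higher-order VC dimension described in [23].

**Lemma 4.** Let $c:X_1\times\dots\times X_k\to\{0,1\}$, and suppose no cube satisfies $c(\xi^\omega)=\tau(\omega)$ for all $\omega$. For every $\alpha\in(0,1)$ there is $W=W(k,\alpha)$ such that $|\langle r,c\rangle|\le\alpha+W\|r\|_\square$ whenever $|r|\le1$.

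*Proof.* A *cylinder intersection* is a product of $k$ indicators, the $j$-th of which does not depend on $\xi_j$. Its correlation with $r$ is at most $\|r\|_\square$, by the box inequality of Section 2.2.

Put $\beta=(\alpha/2)^N/N$. Starting from the trivial partition, let $p$ be the conditional expectation of $c$ on the current partition. While $c-p$ has absolute correlation greater than $\beta$ with a cylinder intersection, refine the partition by that set. Each step increases $\|p\|_2^2$ by more than $\beta^2$. The process therefore stops after $m\le\beta^{-2}$ steps.

In the probability of the pattern $\tau$, replace $c$ by $p$ one corner at a time. Fix the variables not used by the current corner. The product of the other factors is then an average of cylinder intersections. Each replacement changes the value by at most $\beta$, so
$$0\ge\|\min(p,1-p)\|_\square^N-N\beta\ge\big(\mathbb E\min(p,1-p)\big)^N-N\beta.$$
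Consequently $\|c-p\|_1=2\,\mathbb E\,p(1-p)\le\alpha$.

Expanding the atoms of the partition writes $p$ as a combination of cylinder intersections with coefficients of total magnitude at most $3^m$. Take $W=3^{\beta^{-2}}$. ∎

Now let $f\in\mathcal F_{\rm MR}$ and $c=\mathbf 1\{f=b\}$, which is a binary relabeling of the transformed source.

In case (a), a composition of affine maps is affine. Hence $c(\xi_1+\dots+\xi_k)$ omits $\tau$, and Lemma 4 gives (6) for $U^k$.

In case (b), an additive map composed with a copy wrapper is affine in $\omega$. Hence $c$ omits $\tau$ for every partition $\pi$. Averaging Lemma 4 over $\pi$ and applying Jensen's inequality gives (6) for $C^k$.

In both cases, apply Lemma 3 with $\alpha=\varepsilon/(2K)$ and $\gamma=\varepsilon/(2W+6)$. The running times follow from Theorem 1(b) and Theorem 2. ∎

## D Proofs of the Approximation Results

**Proof of Theorem 5.** Apply Proposition 2 to $y_b=\mathbf 1\{F=b\}$, with $\mathrm{dec}=\arg\min$ and $\gamma=\varepsilon/(2N)$. Use the predictor of Theorem 1(b) or Theorem 2, according to the wrapper family.

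We have $\Pr_g[F\circ g=\tau]=\mathbb E_g\prod_\omega y_{\tau(\omega)}(g(\omega))$. Replace $y$ by $p$ one corner at a time. By (1) and (3), each replacement changes the expectation by at most $\gamma$. This proves (a), with error at most $N\gamma$.

Let $m(u)=\min_bp_b(u)$. The second inequality in (3) gives $\mathbb Em\ge\hat\rho-\gamma$. By (1),
$$\mathbb E_g\prod_\omega p_{\tau(\omega)}(g(\omega))\ge\|m\|^N\ge(\mathbb Em)^N\ge\hat\rho^{\,N}-N\gamma.$$
Combining the two estimates proves (b). ∎

**Proof of Corollary 2.** If every task has probability at least $\varepsilon$, then every Bayes classifier is reachable and the first alternative holds.

Otherwise some task has probability less than $\varepsilon$. On the success event of Theorem 5, part (b) gives $\hat\rho^{\,N}<2\varepsilon=\rho^N$. The circuit $\arg\min_bp_b$ then has the property in the second alternative. ∎
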